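\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\T{{\mathcal T}}
\def\E{{\mathcal E}}
\def\ep{\varepsilon}

\begin{document}

\title[Energy bounds without the $\Delta_2$-condition]
{ENERGY BOUNDS FOR KANTOROVICH TRANSPORT \\
DISTANCES WITHOUT THE $\Delta_2$-CONDITION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal constant in the energy bound for a Kantorovich transport distance is estimated
from both sides, for every reference measure and every cost that is a convex function of a norm.
This characterizes the measures for which no $\Delta_2$-condition on the cost is needed.
For a log-concave measure, the bound holds at all scales if and only if the measure or the cost
is doubling.
\end{abstract}

\maketitle

\section{{\bf Introduction}}

\noindent
For Borel probability measures $\mu$ and $\nu$ on $\R^n$, write $\Pi(\mu,\nu)$ for the set of
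their couplings, and put
$$
\T_L(\mu,\nu) = \inf_{\pi \in \Pi(\mu,\nu)} \int\!\!\!\int L(x-y)\,d\pi(x,y).
$$
Here $L$ is a cost, by which we mean an even convex function $L:\R^n \to [0,\infty)$ with
$L(0)=0$ that tends to infinity at infinity. Its Legendre transform is denoted by $L^*$.
The choice $L(x) = |x|^p$, $p \geq 1$, gives $\T_L = W_p^p$.

Energy bounds compare $\T_L$ with its linearization at the reference measure $\mu$.
Define the energy of a finite signed measure $\sigma$ by
\begin{equation}\label{energy}
\E_L(\sigma) = \sup_f \Big[\int f\,d\sigma - \int L^*(\nabla f)\,d\mu\Big],
\end{equation}
where $f$ ranges over $C_c^\infty(\R^n)$. For $L(x) = |x|^p$ this is the $p$-th power of the
dual Sobolev norm $\|\sigma\|_{H^{-1,p}(\mu)}$, that is, of the supremum of $\int f\,d\sigma$
subject to $\|\nabla f\|_{L^q(\mu)} \leq 1$, $q = p/(p-1)$. The supremum subject to
$\int L^*(\nabla f)\,d\mu \leq 1$ is denoted by $\|\sigma\|_{H^{-1,L}(\mu)}$.

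Let $D_L \in [2,\infty]$ be the best constant in $L(2x) \leq D_L\, L(x)$, $x \in \R^n$. Its
finiteness is called the two-sided $\Delta_2$-condition, and then
$\Phi_L(r) = \sup_{x \neq 0} L(rx)/L(x)$ is finite as well. The first inequality below is due to
M. Ledoux (for $p=2$, see also R. Peyre \cite{P}), and the second to S. G. Bobkov and F. G\"otze.

\vskip5mm
{\bf Theorem 1.1} (\cite{L}, \cite{B-G}). {\sl If $\mu$ and $\nu$ have finite moments of order
$p \geq 1$, then
\begin{equation}\label{ledoux}
W_p(\mu,\nu) \leq p\,\|\nu - \mu\|_{H^{-1,p}(\mu)}.
\end{equation}
If $D_L < \infty$, $\Phi_L'(1-) > 1$, and $L(x-y)$ is $\mu \otimes \nu$-integrable, then, with
$A$ depending on $L$ only,
\begin{equation}\label{bg}
\T_L(\mu,\nu) \leq A\,\Phi_L\big(\|\nu - \mu\|_{H^{-1,L}(\mu)}\big).
\end{equation}
}

Both bounds hold for every $\mu$, and both degenerate for rapidly growing costs. We ask
for which reference measures this degeneration really occurs. When is the
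$\Delta_2$-condition needed, and what should replace the factor $p$ in \eqref{ledoux} for a
given $\mu$?

To state the question precisely, let $C_L(\mu)$ be the infimum of all $C>0$ such that
\begin{equation}\label{bound}
\T_L(\mu,\nu) \leq \E_L\big(C(\nu - \mu)\big)
\end{equation}
holds for all probability measures $\nu$, both for $L$ and for all its dilates $L(\lambda x)$,
$\lambda>0$. Including the dilates makes the constant independent of the unit of length.
For $L(x) = |x|^p$ they add nothing, and $C_L(\mu) = C_p(\mu)$ is the best constant in
\eqref{ledoux}. Under the $\Delta_2$-condition, \eqref{bound} implies \eqref{bg} with
$A = \Phi_L(C)$. Without it, \eqref{bound} still yields
$\T_L(\mu,\nu) \leq C\,\|\nu - \mu\|_{H^{-1,L}(\mu)}$ whenever the right-hand side is at most~1
(Proposition 2.2).

We answer the question for the costs $L(x) = V(\|x\|)$. Here $\|\cdot\|$ is a fixed norm, with dual
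norm $\|\cdot\|_*$, and $V$ is any Young function: $V:[0,\infty) \to [0,\infty)$ is convex,
$V(0) = 0$, and $V \not\equiv 0$. We then write $C_V(\mu)$ and $D_V$. Note that
$L^*(\xi) = V^*(\|\xi\|_*)$, where $V^*(u) = \sup_{t \geq 0}\,[tu - V(t)]$.

The answer is a test on single balls. Let $S$ be the support of $\mu$. For an open ball
$B = B(x,r)$ of the norm, put $2B = B(x,2r)$. A cut-off function for $B$ is a $C^1$-function
$h:\R^n \to [0,1]$ that equals 1 on $B$ and has compact support in $2B$. Let $K_V(\mu)$ be the
infimum of all $K>0$ with the following property: for all $x \in S$ and $r,s>0$, some cut-off
function $h$ for $B(x,r)$ satisfies
\begin{equation}\label{test}
\int V^*\Big(\frac{V(s)}{s}\cdot \frac{r\,\|\nabla h\|_*}{K}\Big)\,d\mu \, \leq \, V(s) \int h\,d\mu.
\end{equation}
For $V(t) = t^p$, $p>1$, the parameter $s$ drops out, and $K_V(\mu)$ is within a factor 2 of
\begin{equation}\label{testp}
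\sup_{x \in S,\ r>0} \ \inf_h \ r\,
\bigg(\frac{\int \|\nabla h\|_*^q\,d\mu}{\int h\,d\mu}\bigg)^{1/q}.
\end{equation}
Below, $a \asymp b$ means that each side is at most an absolute constant times the other.

\vskip5mm
{\bf Theorem 1.2.} {\sl For every probability measure $\mu$ on $\R^n$ and every Young function $V$,
\begin{equation}\label{main}
\frac{1}{4}\,K_V(\mu) - 2 \, \leq \, C_V(\mu) \, \leq \, \max\big\{56\,K_V(\mu),\, 16\,n\big\}.
\end{equation}
If $\mu$ has a density that is continuous and positive at some point, then
\begin{equation}\label{main2}
C_V(\mu) \, \asymp \, K_V(\mu) + \min\{n,\, \log D_V\}.
\end{equation}
}

This leads to a description of the measures for which the growth of the cost plays no role.
Call a $\mu$-integrable vector field $v$ a flux from $\mu$ to $\nu$, if
$\int f\,d(\nu - \mu) = \int \langle \nabla f,v\rangle\,d\mu$ for all $f \in C_c^\infty(\R^n)$.

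\vskip5mm
{\bf Theorem 1.3.} {\sl The following properties of a probability measure $\mu$ on $\R^n$ are
equivalent:

\vskip2mm
$a)$ \ $\sup_V C_V(\mu) < \infty$, the supremum being taken over all Young functions;

$b)$ \ $C_V(\mu) < \infty$ for the single function $V(t) = (t-1)_+$;

$c)$ \ for some $K$, every ball $B(x,r)$ with $x \in S$ has a cut-off function $h$ such that
\begin{equation}\label{folner}
r\,\|\nabla h\|_* \leq K \ \ {\sl on} \ S, \qquad r \int \|\nabla h\|_*\,d\mu \leq K \int h\,d\mu.
\end{equation}
In this case, given $C > \sup_V C_V(\mu)$ and a flux $v$ from $\mu$ to $\nu$, there is one
coupling $\pi \in \Pi(\mu,\nu)$ such that, simultaneously for all Young functions $V$,
\begin{equation}\label{one}
\int\!\!\!\int V(\|x-y\|)\,d\pi(x,y) \leq \int V(C\,\|v\|)\,d\mu.
\end{equation}
}

For such measures \eqref{ledoux} holds with a constant independent of $p$, and hence also for
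$p = \infty$. They include all doubling measures, for which general costs can be treated and the
dimension disappears. Given a cost $L$, let $D_\mu \in [2,\infty]$ be the smallest $D \geq 2$ such that
$$
\mu(x + 2U) \leq D\,\mu(x + U), \quad x \in S,
$$
for all dilates $U$ of the sets $\{L < a\}$, $a>0$. For $L(x) = V(\|x\|)$ these sets are balls,
so that $D_\mu$ is the usual doubling constant and does not depend on $V$.

\vskip5mm
{\bf Theorem 1.4.} {\sl For every probability measure $\mu$ on $\R^n$ and every cost $L$,
\begin{equation}\label{doubling}
C_L(\mu) \leq 96\, \log \min\{D_L,D_\mu\}.
\end{equation}
If $\mu$ has a log-concave density, then for every Young function $V$,
\begin{equation}\label{logconcave}
C_V(\mu) \, \asymp \, \log \min\{D_V,D_\mu\}.
\end{equation}
}

In particular, $C_p(\mu) \asymp \min\{p,\log D_\mu\}$ in the log-concave case. A probability measure
with unbounded support is never doubling, since $\mu(B(x,\|x\|/2)) \to 0$ and
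$\mu(B(x,2\|x\|)) \to 1$ as $x \to \infty$. Hence, for a Gaussian measure, $C_V(\mu)$ is finite exactly
under the two-sided $\Delta_2$-condition of \cite{B-G}. Outside the log-concave class
\eqref{logconcave} fails. Measures of Cauchy type are not doubling but satisfy Theorem 1.3, and on
the line $C_p(\mu)$ can grow like $p^\theta$ for any $\theta \in (0,1]$.

Constants that stay bounded in $p$ were known in some special situations. For the uniform measure
on an interval, $W_p$ coincides with the dual Sobolev norm; see Graham \cite{G}. For Lebesgue measure
on $\R^n$, Sodin and Tsirelson \cite{S-T}, following Laczkovich \cite{La}, bounded $W_\infty$ by
a dimensional multiple of the supremum norm of a flux. Borda and Cuenin \cite{B-C} give a form of
\eqref{ledoux} on compact manifolds whose constant stays bounded when both measures dominate
a positive multiple of the volume. No lower bound on $\nu$ is assumed here, and the main task is to
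control the regions that $\nu$ leaves almost empty.

We start from the infimum-convolution argument of \cite{L} and \cite{B-G} (see also \cite{B-G-L}).
Testing an inequality on cut-off functions is in the spirit of Maz'ya's capacity criteria \cite{M},
and \eqref{folner} is a condition of F\o lner type at every scale. The coverings we use are the
classical ones of Whitney and Vitali, cf. \cite{S}. The step that connects these tools is
Proposition 3.2. The numerical constants are not optimized. For costs that are not functions of a norm
we prove only the upper bound \eqref{doubling}, and the non-even costs allowed in \cite{B-G} are not
considered.

Section 2 contains elementary facts on energies. In Sections 3--4 the bound \eqref{bound} is reduced
to the construction of a slowly varying minorant. The two inequalities in \eqref{main} are obtained in
Sections 5--6. Doubling conditions are treated in Section 7, lower bounds in Section 8, and examples in
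Section 9. The theorems are deduced in Section 10.

\vskip7mm
\section{{\bf Energies and Dual Sobolev Norms}}

\noindent
For any cost $L$, the function $L^*:\R^n \to [0,\infty]$ is even and convex, and it is finite and
continuous near the origin, with $L^*(0)=0$. In particular,
$L^*(\theta \xi) \leq |\theta|\,L^*(\xi)$ for $|\theta| \leq 1$. When $L,\mu,\nu$ are fixed, we write
$$
\E(t) = \E_L\big(t(\nu - \mu)\big), \quad t \geq 0.
$$
This function is convex, non-negative and vanishes at zero, so it is non-decreasing.

\vskip5mm
{\bf Proposition 2.1.} {\sl For every bounded $C^1$-function $f$ on $\R^n$ and every $t>0$,
\begin{equation}\label{fenchel}
t \int f\,d(\nu - \mu) \leq \int L^*(\nabla f)\,d\mu + \E(t).
\end{equation}
}

{\bf Proof.} Let $\chi_k(x) = \chi(x/k)$, where $\chi \in C_c^\infty(\R^n)$, $0 \leq \chi \leq 1$
and $\chi(0)=1$. Mollifying $\chi_k f$ on a sufficiently small scale, we get uniformly bounded
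functions $f_k \in C_c^\infty(\R^n)$ such that $f_k \to f$ pointwise and
$\nabla f_k = \chi_k \nabla f + e_k$, with $e_k \to 0$ uniformly. For $0<\theta<1$, convexity gives
$$
L^*(\theta \nabla f_k) \leq L^*(\nabla f) + L^*\Big(\frac{\theta e_k}{1-\theta}\Big),
$$
and the last term tends to zero uniformly. Insert $\theta f_k$ in \eqref{energy}, and let
$k \to \infty$ and then $\theta \to 1$.
\qed

\vskip5mm
{\bf Proposition 2.2.} {\sl If $v$ is a flux from $\mu$ to $\nu$, then
$\E(t) \leq \int L(tv)\,d\mu$. If $c = \|\nu - \mu\|_{H^{-1,L}(\mu)}$ is finite, then
$\E(t) \leq tc$ for $tc \leq 1$. If in addition $D_L < \infty$, then $\E(t) \leq \Phi_L(tc)$ for all
$t \geq 0$.
}

\vskip5mm
{\bf Proof.} The first claim is Young's inequality. Let $I = \int L^*(\nabla f)\,d\mu$ be finite.
The definition of $c$, applied to $f/\max(1,I)$, gives
\begin{equation}\label{norm}
t\int f\,d(\nu - \mu) \leq tc\,(1+I),
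\end{equation}
which proves the second claim. For the third, let $a = tc>0$ and $b = \Phi_L(a)$. From
$L(ax) \leq bL(x)$ we get $L^*(a\xi/b) \leq L^*(\xi)/b$. Hence \eqref{norm}, applied to $af/b$, yields
$t\int f\,d(\nu - \mu) \leq b + I$.
\qed

\vskip7mm
\section{{\bf A Differential Inequality for Infimum-Convolution Operators}}

\noindent
Let $L$ be a cost and $g$ a bounded continuous function on $\R^n$. Put $u_0 = g$ and
$$
u_t(x) = \sup_{y \in \R^n} \Big[g(y) - tL\Big(\frac{x-y}{t}\Big)\Big], \quad t>0,
$$
so that $-u_t$ is the infimum-convolution of $-g$. We have $g \leq u_t \leq \sup g$. The supremum may be
restricted to a bounded range of $x-y$, on which $L$ is Lipschitz, so each $u_t$ is continuous.
The convexity of $L$ gives
\begin{equation}\label{semigroup}
u_{t+s}(x) \geq u_t(y) - sL\Big(\frac{x-y}{s}\Big), \quad x,y \in \R^n, \ t \geq 0, \ s>0.
\end{equation}
In particular, $u_t$ is non-decreasing in $t$. The Kantorovich duality (\cite{V}, Theorem 1.3) states
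that
\begin{equation}\label{duality}
\T_L(\mu,\nu) = \sup_g I(g), \qquad I(g) = \int g\,d\nu - \int u_1\,d\mu,
\end{equation}
with the supremum over all bounded continuous $g$.

The next inequality is the basic step of \cite{L} and \cite{B-G}. We give a proof that requires
no absolute continuity.

\vskip5mm
{\bf Proposition 3.1.} {\sl For all $A>0$ and $0<a<b$,
$$
A \int_a^b \int u_t\,d(\nu - \mu)\,dt \, \leq \, \int (u_b - u_a)\,d\mu + (b-a)\,\E(A).
$$
}

{\bf Proof.} Let $u_t^\ep$ be the convolution of $u_t$ with a smooth probability density supported in
the ball of radius $\ep$ about the origin. By \eqref{semigroup},
$u_{t+s}^\ep(x) \geq u_t^\ep(x+sz) - sL(z)$ for all $z$. Let $s \downarrow 0$ and optimize over $z$.
It follows that, for every $x$, the derivative of the non-decreasing function $t \mapsto u_t^\ep(x)$ is
at least $L^*(\nabla u_t^\ep(x))$ wherever it exists. Hence, everywhere on $\R^n$,
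$$
\int_a^b L^*(\nabla u_t^\ep)\,dt \leq u_b^\ep - u_a^\ep.
$$
Apply \eqref{fenchel} to $u_t^\ep$ with the factor $A$, integrate over $t \in [a,b]$, and let
$\ep \to 0$.
\qed

\vskip5mm
We now single out the two increments
\begin{equation}\label{increments}
w = u_{1/2} - u_{1/4}, \qquad W = u_{3/4} - u_0.
\end{equation}
By \eqref{semigroup}, neither $u_{1/2}(x) - u_{3/4}(y)$ nor $u_0(y) - u_{1/4}(x)$ exceeds
$\frac{1}{4}\,L(4(x-y))$. Adding these bounds, we obtain
\begin{equation}\label{admissible}
w(x) \leq W(y) + \frac{1}{2}\,L\big(4(x-y)\big), \quad x,y \in \R^n.
\end{equation}
Thus, wherever $w$ is large, $W$ is large on a whole neighborhood.

\vskip5mm
{\bf Proposition 3.2.} {\sl For every $\Lambda \geq 2$, with $A = 4\log(1+\Lambda)$,
\begin{equation}\label{key}
I(g) \leq \frac{1}{4}\,\E(A) + \Big(\frac{1}{\Lambda} \int w\,d\mu - \int W\,d\nu\Big)_+.
\end{equation}
}

{\bf Proof.} Since $A > 4$, we may assume that $\E(A)$ is finite and that $J = I(g) - \E(A)/A$ is
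positive. On $[0,1]$, consider the non-negative functions
$$
\alpha(t) = \int (u_t - g)\,d\nu, \qquad \beta(t) = \int (u_1 - u_t)\,d\mu.
$$
The first is non-decreasing, the second is non-increasing, and
$\int u_t\,d(\nu - \mu) = I(g) + \alpha(t) + \beta(t)$. Hence Proposition 3.1 takes the form
\begin{equation}\label{ode}
\beta(a) - \beta(b) \geq A \int_a^b \big(J + \alpha(t) + \beta(t)\big)\,dt, \quad 0<a<b \leq 1.
\end{equation}
Put $m = J + \alpha(3/4)$. Taking $b=1$, we get
$$
m + \beta(a) \geq m + A \int_a^1 (m + \beta(t))\,dt, \quad 3/4 \leq a \leq 1.
$$
Iteration of this inequality gives $m + \beta(3/4) \geq m e^{A/4}$, that is,
$\beta(3/4) \geq \Lambda m$. A second application of \eqref{ode} yields
$$
\int w\,d\mu = \beta(1/4) - \beta(1/2) \geq \frac{A}{4}\,\beta(3/4) \geq \Lambda m
= \Lambda \Big(J + \int W\,d\nu\Big),
$$
and \eqref{key} follows.
\qed

\vskip7mm
\section{{\bf Flat Minorants}}

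\noindent
By \eqref{key}, it is enough to compare $\int w\,d\mu$ with $\int W\,d\nu$. The comparison may be
crude, since a loss of a factor $\Lambda$ contributes only a multiple of $\log \Lambda$ to the constant.

A pair $(w,W)$ of bounded continuous non-negative functions will be called admissible if it satisfies
\eqref{admissible}. Given $M>0$, a non-negative $C^1$-function $H$ with compact support will be called
$M$-flat if
$$
\int L^*(\nabla H/M)\,d\mu \leq \int H\,d\mu.
$$
The convexity of $L^*$ and $L^*(0)=0$ have two consequences. If $H$ is $M$-flat, so is $\theta H$ for
$0 \leq \theta \leq 1$. And if $H_1,\dots,H_k$ are $M$-flat and no point lies in more than $N$ of their
supports, then $(H_1 + \dots + H_k)/N$ is $M$-flat.

\vskip5mm
{\bf Proposition 4.1.} {\sl Let $M>0$ and $N \geq 1$. Suppose that every admissible pair satisfies
\begin{equation}\label{minorant}
\int w\,d\mu \leq N \sup\Big\{\int H\,d\mu: \ H \ {\sl is} \ M\mbox{-}{\sl flat}, \ H \leq 2W\Big\}.
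\end{equation}
Then \eqref{bound} holds for all $\nu$ with $C = \max\{2M,\, 4\log(4N+1)\}$.
}

\vskip5mm
{\bf Proof.} Let $H \leq 2W$ be $M$-flat. By \eqref{fenchel} with $f = -H/(2M)$ and $t = 2M$,
$$
\int H\,d\mu - \int H\,d\nu \leq \frac{1}{2} \int H\,d\mu + \E(2M).
$$
Hence $\int H\,d\mu \leq 4\int W\,d\nu + 2\,\E(2M)$, and \eqref{minorant} gives
$$
\frac{1}{4N} \int w\,d\mu - \int W\,d\nu \leq \frac{1}{2}\,\E(2M).
$$
Apply this to the pair \eqref{increments} and use \eqref{key} with $\Lambda = 4N$. Since $\E$ is
non-decreasing, we get $I(g) \leq \E(C)$ for all $g$, and \eqref{duality} completes the proof.
\qed

\vskip7mm
\section{{\bf Sufficiency of the Test on Balls}}

\noindent
In this section and the next, $L(x) = V(\|x\|)$. The inequality \eqref{test} is unchanged when
$V(t)$ and $s$ are replaced by $V(\lambda t)$ and $s/\lambda$. Hence all dilates of $V$ have the same
constant $K_V(\mu)$.

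\vskip5mm
{\bf Proposition 5.1.} {\sl For every admissible pair $(w,W)$, there is an at most countable family of
balls $B_i = B(x_i,r_i)$, $x_i \in S$, with the following properties:

\vskip2mm
$a)$ \ the balls $B_i$ cover $S \cap \{w>0\}$;

$b)$ \ no point lies in more than $13^n$ of the balls $2B_i$;

$c)$ \ the numbers $a_i = \sup_{B_i} w$ satisfy $a_i \leq V(28\,r_i)$, and $a_i \leq 2W$ on $2B_i$.
}

\vskip5mm
{\bf Proof.} Let $\tau(y)$ be the largest $t \geq 0$ such that $V(4t) = 2W(y)$, and put
$$
R(x) = \inf_{y \in \R^n} \big[\tau(y) + \|x-y\|\big].
$$
This function is 1-Lipschitz, and $0 \leq R \leq \tau$. Since $V$ is superadditive,
\eqref{admissible} implies $2w(x) \leq V(4\tau(y) + 4\|x-y\|)$ for all $y$. Therefore
\begin{equation}\label{sandwich}
2w \leq V(4R) \leq 2W.
\end{equation}
Put $r(x) = R(x)/6$. Choose a maximal family of points $x_i \in S \cap \{R>0\}$ such that the balls
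$B(x_i,r_i/3)$, $r_i = r(x_i)$, are disjoint.

If $x \in S$ and $w(x)>0$, then $R(x)>0$ by \eqref{sandwich}. By maximality, for some $i$,
$$
3\,\|x - x_i\| < r(x) + r_i \leq 2r_i + \frac{1}{6}\,\|x - x_i\|,
$$
so that $x \in B_i$. This proves $a)$.

If $y \in 2B_i$, then $|r(y) - r_i| < r_i/3$, whence $\frac{3}{4}\,r(y) < r_i < \frac{3}{2}\,r(y)$. For
these indices $i$, the balls $B(x_i,r(y)/4)$ are disjoint and lie in $B(y,13\,r(y)/4)$. Comparing
volumes, we get $b)$.

Finally, let $z \in B_i$ and $y \in 2B_i$. Then $R(z) \leq 7r_i$, so $w(z) \leq V(28\,r_i)$ by
\eqref{sandwich}. Also $\|z-y\| < 3r_i \leq R(y)$, and \eqref{admissible} and \eqref{sandwich} give
$w(z) \leq W(y) + \frac{1}{2}\,V(4R(y)) \leq 2W(y)$.
\qed

\vskip5mm
{\bf Proposition 5.2.} {\sl We have $C_V(\mu) \leq \max\{56\,K_V(\mu),\,16\,n\}$.
}

\vskip5mm
{\bf Proof.} Let $K > K_V(\mu)$, $M = 28K$ and $N = 13^n$. Given an admissible pair, take the balls of
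Proposition 5.1, and let $h_i$ be a cut-off function for $B_i$ satisfying \eqref{test} with
$s = 28\,r_i$. This inequality says that $V(28\,r_i)\,h_i$ is $M$-flat. By $c)$, so is $a_i h_i$.
By $b)$ and $c)$, the functions
$$
H_k = \frac{1}{N} \sum_{i \leq k} a_i h_i
$$
are $M$-flat and do not exceed $2W$. By $a)$,
$$
\int w\,d\mu \leq \sum_i a_i\,\mu(B_i) \leq N \sup_k \int H_k\,d\mu.
$$
Thus Proposition 4.1 applies, and $4\log(4N+1) \leq 4n \log 53 < 16\,n$. The same argument works for
every dilate of $V$.
\qed

\vskip5mm
We shall also use the elementary inequality
\begin{equation}\label{slope}
V^*\big(\theta\,V(s)/s\big) \leq \theta\,V(s), \quad 0 \leq \theta \leq 1, \ s>0.
\end{equation}
For $\theta = 1$ it holds because $tV(s)/s - V(t)$ is at most $V(s)$ for $t \leq s$ and is non-positive
for $t \geq s$. The general case follows by convexity. Taking $\theta = r\,\|\nabla h\|_*/K$, we see that
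\eqref{folner} implies \eqref{test} for all $V$ and $s$. This gives:

\vskip5mm
{\bf Corollary 5.3.} {\sl If $\mu$ has property $c)$ of Theorem $1.3$ with constant $K$, then
$C_V(\mu) \leq \max\{56K,\,16\,n\}$ for every Young function $V$.
}

\vskip7mm
\section{{\bf Necessity of the Test on Balls}}

\noindent
We need Ky Fan's minimax theorem \cite{F} in the following form. Let $X$ be a compact convex subset of a
Hausdorff topological vector space and $Y$ a convex set. If $G:X \times Y \to \R$ is continuous and concave
in the first variable and convex in the second, then $\inf_Y \max_X G = \max_X \inf_Y G$.

\vskip5mm
{\bf Proposition 6.1.} {\sl We have $K_V(\mu) \leq 4\,C_V(\mu) + 8$.
}

\vskip5mm
{\bf Proof.} Let $C > C_V(\mu)$, $B = B(x_0,r)$ with $x_0 \in S$, and $s>0$. Passing to a dilate of
$V$, we may assume that $s = r/4$. We may also assume that $a = V(s)$ is positive, since otherwise
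\eqref{test} is trivial. Put $B' = B(x_0,3r/2)$. Choose a continuous function $g:\R^n \to [-a,0]$ that
equals $-a$ on $B(x_0,7r/4)$ and has compact support in $2B$. Then
$g(y) + a\,1_{B'}(x) \leq L(x-y)$ for all $x,y$. Hence, for every probability measure $\nu$,
\begin{equation}\label{hole}
\int g\,d\nu + a\mu(B') \leq \T_L(\mu,\nu) \leq \E_L\big(C(\nu - \mu)\big).
\end{equation}

Let $X$ be the set of non-negative measures on $\R^n$ of mass at most 1, with the vague topology.
Let $Y$ be the set of all $f \in C_c^\infty(\R^n)$ for which $L^*(\nabla f/C)$ is $\mu$-integrable, and put
$$
G(\nu,f) = \int (g - f)\,d\nu + \int f\,d\mu + \int L^*(\nabla f/C)\,d\mu.
$$
If $\nu$ has mass 1, then $\inf_Y G \leq -a\mu(B')$ by \eqref{hole}. If its mass is smaller, then
$\inf_Y G = -\infty$: take $f = -m\chi_k$ with $\chi_k$ as in Proposition 2.1, and let $k \to \infty$ and
then $m \to \infty$. On the other hand, $\max_X \int (g-f)\,d\nu = \max\,(g-f)$, because $g-f$ has compact
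support.

Put $\eta = \mu(B')/4>0$. By the minimax theorem, there is $f \in Y$ such that the function
$u = f + \max\,(g-f)$ satisfies
$$
u \geq g, \qquad \int u\,d\mu + \int L^*(\nabla u/C)\,d\mu \leq -a\mu(B') + a\eta.
$$
Take a $C^1$-function $\psi:\R \to [0,1]$ such that $0 \leq \psi' \leq 1$, $\psi(t)=0$ for $t \leq 0$,
and $\psi(t) \geq t - \eta$ for $t \leq 1$. The function $h_0 = \psi(-u/a)$ vanishes outside the support
of $g$. Moreover, $ah_0 \geq -u - a\eta$ and $a\,\|\nabla h_0\|_* \leq \|\nabla u\|_*$. Consequently,
\begin{equation}\label{hzero}
\int V^*\Big(\frac{a\,\|\nabla h_0\|_*}{C}\Big)\,d\mu + \frac{a}{2}\,\mu(B') \leq a \int h_0\,d\mu.
\end{equation}

It remains to make the function equal to 1 on $B$. Let $\chi:\R^n \to [0,1]$ be smooth, equal to 1 on $B$,
compactly supported in $B'$, and such that $\|\nabla \chi\|_* \leq 4/r = 1/s$. Then
$h = 1 - (1-h_0)(1-\chi)$ is a cut-off function for $B$, and $h \geq h_0$. With $K = 4C+8$,
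$$
\frac{a}{s} \cdot \frac{r\,\|\nabla h\|_*}{K} \, \leq \,
\frac{4C}{K} \cdot \frac{a\,\|\nabla h_0\|_*}{C} + \frac{4}{K} \cdot \frac{a}{s}\,1_{B'}.
$$
The weights $4C/K$ and $4/K$ have sum less than 1, and the second is at most $1/2$. By the convexity of
$V^*$ and \eqref{slope}, the left-hand side of \eqref{test} is therefore bounded by the left-hand side of
\eqref{hzero}, and hence by $a\int h\,d\mu$.
\qed

\vskip7mm
\section{{\bf Doubling Costs and Doubling Measures}}

\noindent
We return to a general cost $L$. The constants $D_L$ and $D_\mu$ do not change when $L$ is dilated, so in
this section it is enough to prove \eqref{bound} for $L$ itself. The first statement is a version of
Theorem 1.1, included for the form of its constant.

\vskip5mm
{\bf Proposition 7.1.} {\sl We have $C_L(\mu) \leq 10 \log D_L$.
}

\vskip5mm
{\bf Proof.} Let $D = D_L$ be finite. For $m>0$, let $I_m \in [0,m]$ be the supremum of $I(g)$ over
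continuous $g:\R^n \to [0,m]$. For such $g$, the function $W$ in \eqref{increments} also takes values in
$[0,m]$, and so does $\tilde g = m - \theta W$, where $\theta = 2/D^2$. By \eqref{admissible} and
$L(4z) \leq D^2 L(z)$, we have $\tilde g(y) - L(x-y) \leq m - \theta w(x)$. Hence
$$
\theta\,\Big(\int w\,d\mu - \int W\,d\nu\Big) \leq I(\tilde g) \leq I_m.
$$
Now \eqref{key} with $\Lambda = D^2$ gives $I_m \leq \frac{1}{4}\,\E(A) + \frac{1}{2}\,I_m$, where
$A = 4\log(1+D^2) \leq 10 \log D$. Since $I(g)$ is unchanged when a constant is added to $g$,
we conclude that $\T_L(\mu,\nu) = \sup_m I_m \leq \E(A)$.
\qed

\vskip5mm
{\bf Proposition 7.2.} {\sl Suppose that, for some norm, $\mu(B(x,r+\delta)) \leq D\,\mu(B(x,r))$ with
$r,\delta>0$ and $D \geq 2$. Then there is a $C^1$-function $h:\R^n \to [0,1]$, equal to $1$ on $B(x,r)$
and compactly supported in $B(x,r+\delta)$, such that
$$
\delta\,\|\nabla h\|_* \leq 6\log D, \qquad \delta \int \|\nabla h\|_*\,d\mu \leq 6\log D \int h\,d\mu.
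$$
}

{\bf Proof.} Let $\chi:\R^n \to [0,1]$ be smooth, equal to 1 on $B(x,r)$, compactly supported in
$B' = B(x,r+\delta)$, and such that $\|\nabla \chi\|_* \leq 2/\delta$. Put $h = (D^\chi - 1)/(D-1)$. Then
$$
\delta\,\|\nabla h\|_* \leq 2\log D\,\Big(h + \frac{1_{B'}}{D-1}\Big).
$$
Both claims follow, since $\mu(B')/(D-1) \leq 2\mu(B(x,r)) \leq 2\int h\,d\mu$.
\qed

\vskip5mm
{\bf Proposition 7.3.} {\sl We have $C_L(\mu) \leq 96 \log D_\mu$.
}

\vskip5mm
{\bf Proof.} Let $D = D_\mu$ be finite, let $(w,W)$ be admissible, and write $U_a = \{L<a\}$. For
$x \in S \cap \{w>0\}$, let $a(x)$ be the integer power of 2 such that $a(x) \leq w(x) < 2a(x)$, and put
$U(x) = x + \frac{1}{4}\,U_{a(x)}$. By \eqref{admissible},
\begin{equation}\label{level}
a(x) \leq 2W \quad {\rm on} \ U(x).
\end{equation}
Run through the values of $a(x)$ in decreasing order, which is possible since $w$ is bounded. For each
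value, select a maximal family of the corresponding sets $U(x)$ that are disjoint from each other and from
those selected before. This produces at most countably many disjoint sets $U(x_i)$. Put $a_i = a(x_i)$.

Each $U(x)$ meets some $U(x_i)$ with $a_i \geq a(x)$. Then $w(x) < 2a_i$ and
$x \in x_i + \frac{1}{2}\,U_{a_i}$, because the sets $U_a$ are convex, symmetric and increasing in $a$. Hence
\begin{equation}\label{vitali}
\int w\,d\mu \leq 2\sum_i a_i\,\mu\big(x_i + \tfrac{1}{2}\,U_{a_i}\big)
\leq 2D^2 \sum_i a_i\,\mu\big(x_i + \tfrac{1}{8}\,U_{a_i}\big).
\end{equation}

Fix $i$, and consider the norm whose open unit ball is $U_{a_i}$. Since $L(z) \geq a_i\|z\|$ for
$\|z\| \geq 1$, we have $L^*(\xi) \leq \|\xi\|_*$ whenever $\|\xi\|_* \leq a_i$. Let $h_i$ be given by
Proposition 7.2 for this norm, with center $x_i$ and $r = \delta = 1/8$. With $M = 48\log D$, we have
$\|\nabla h_i\|_* \leq M$, and therefore
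$$
\int L^*(a_i \nabla h_i/M)\,d\mu \leq \frac{a_i}{M} \int \|\nabla h_i\|_*\,d\mu \leq a_i \int h_i\,d\mu.
$$
So the functions $a_i h_i$ are $M$-flat, and they are supported in the disjoint sets $U(x_i)$. Their finite
sums are $M$-flat and, by \eqref{level}, do not exceed $2W$. By \eqref{vitali}, the hypothesis
\eqref{minorant} holds with $N = 2D^2$. Proposition 4.1 gives the claim, as
$4\log(8D^2+1) \leq 24 \log D$.
\qed

\vskip7mm
\section{{\bf Lower Bounds for Measures with Densities}}

\noindent
Here again $L(x) = V(\|x\|)$. The first bound comes from emptying a small ball.

\vskip5mm
{\bf Proposition 8.1.} {\sl If $\mu$ has a density $\rho$ that is continuous and positive at some point, then
$C_V(\mu) \geq \frac{1}{4} \min\{n,\,\log D_V\}$.
}

\vskip5mm
{\bf Proof.} We may assume that the point is the origin. It is enough to show that $D_V \leq e^{4C}$
whenever $C_V(\mu) < C \leq n/4$. Given $\eta>0$, choose $m,r>0$ such that
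$m \leq \rho \leq (1+\eta)\,m$ on $B = B(0,r)$. Let $\nu$ be obtained from $\mu$ by projecting its part
$m\,1_B\,dx$ radially onto $\partial B$. Integration by parts along the rays gives
$$
\int f\,d(\nu - \mu) = \frac{m}{n} \int_B \langle \nabla f(x),x\rangle\,dx.
$$
Thus there is a flux from $\mu$ to $\nu$ that vanishes outside $B$ and has norm at most $r/n$.

Put $\delta = 2C/n \leq 1/2$. Every coupling of $\mu$ and $\nu$ moves a mass of at least
$$
\mu\big(B(0,(1-\delta)r)\big) - \nu(B) \geq m\,|B|\,\big((1-\delta)^n - \eta\big)
$$
over a distance of at least $\delta r$, where $|B|$ is the volume of $B$. Given $t>0$, apply
\eqref{bound} and Proposition 2.2 to the dilate of $V$ with $\lambda = 2t/(\delta r)$. We get
$$
\big((1-\delta)^n - \eta\big)\,V(2t) \leq (1+\eta)\,V(t).
$$
Let $\eta \to 0$ and use $(1-\delta)^n \geq e^{-2\delta n} = e^{-4C}$.
\qed

\vskip5mm
{\bf Proposition 8.2.} {\sl If $\mu$ has a log-concave density $\rho$, then
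$$
\log \min\{D_V,D_\mu\} \leq 40\,K_V(\mu) + 3n.
$$
}

{\bf Proof.} Let $K > K_V(\mu)$ and $A = 40K + 3n$. Assuming that $D_\mu > e^A$, we show that
$D_V \leq e^A$. The ratio $\mu(B(x,2t))/\mu(B(x,t))$ is continuous on $S \times (0,\infty)$, so it exceeds
$e^A$ for some interior point $x$ of $S$ and some $t$. For this $x$ it tends to $2^n < e^A$ as $t \to 0$.
Let $4r$ be the smallest $t$ at which it equals $e^A$. Writing $B_t = B(x,t)$, we have
\begin{equation}\label{radius}
\mu(B_{8r}) = e^A \mu(B_{4r}), \qquad \mu(B_{2r}) \leq e^A \mu(B_r).
\end{equation}

Put $m(t) = \sup_{B_t} \rho$. If $y \in B_{2r}$ and $z \in B_{8r}$, then $(2y+z)/3 \in B_{4r}$ and
$$
\rho\Big(\frac{2y+z}{3}\Big) \geq \rho(y)^{2/3} \rho(z)^{1/3} \geq \frac{\rho(y)\,\rho(z)}{m(8r)}.
$$
Integrating over $z$ and maximizing over $y$, we get
$3^n \mu(B_{4r}) \geq \mu(B_{8r})\,m(2r)/m(8r)$. By \eqref{radius}, there is therefore a point
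$y_0 \in B_{8r}$ with $\rho(y_0) \geq e^{A-2n}\,m(2r)$.

Let $h$ be any cut-off function for $B_r$, and put $z_\ep = z + \ep(y_0 - z)$. For small $\ep>0$, the
condition $h(z_\ep) \neq 0$ forces $z \in B_{2r}$, and then $\rho(z_\ep) \geq e^{\ep(A-2n)} \rho(z)$ by
log-concavity. A change of variables gives
$$
\int h\,d\mu \geq (1-\ep)^n\, e^{\ep(A-2n)} \int h(z_\ep)\,d\mu(z),
$$
with equality at $\ep=0$. Differentiate at $\ep = 0$, and use $\|y_0 - z\| \leq 10\,r$ on $B_{2r}$ and
$A - 3n = 40K$. The result is
\begin{equation}\label{cheeger}
r \int \|\nabla h\|_*\,d\mu \geq 4K \int h\,d\mu.
\end{equation}

Given $s>0$, choose $h$ satisfying \eqref{test}. By \eqref{cheeger} and Young's inequality
$\frac{s}{2}\,u \leq V(s/2) + V^*(u)$, applied on $B_{2r}$,
$$
2V(s) \int h\,d\mu \leq \frac{s}{2} \int \frac{V(s)}{s} \cdot \frac{r\,\|\nabla h\|_*}{K}\,d\mu
\leq V(s/2)\,\mu(B_{2r}) + V(s) \int h\,d\mu.
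$$
Since $\int h\,d\mu \geq \mu(B_r) > 0$, it follows from \eqref{radius} that $V(s) \leq e^A\,V(s/2)$.
\qed

\vskip7mm
\section{{\bf Examples}}

\noindent
The uniform measure on a convex body has $D_\mu \leq 2^n$ for every cost, as one sees by contracting
towards a point of the body. By Proposition 7.3, it satisfies $C_L(\mu) \leq 67\,n$ for all $L$.
The next two examples are not doubling and require the test on balls.

\vskip5mm
{\bf Proposition 9.1.} {\sl If $\mu$ has a density proportional to $(1+\|x\|)^{-b}$, $b>n$, then it has
property $c)$ of Theorem $1.3$ with $K = 64\,b$.
}

\vskip5mm
{\bf Proof.} Consider a ball $B(x,r)$. If $\|x\| \geq 3r/2$, the density varies on $B(x,5r/4)$ by a factor
of at most $11^b$. Hence $\mu(B(x,5r/4)) \leq 14^b \mu(B(x,r))$. If $\|x\| < 3r/2$, then
$B(0,r/4) \subset B(x,7r/4)$ and $B(x,2r) \subset B(0,7r/2)$. Since the density decreases along rays,
$\mu(B(x,2r)) \leq 14^n \mu(B(x,7r/4))$. In both cases Proposition 7.2 applies with $\delta = r/4$ and
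$D = 14^b$, and $24\log 14 < 64$.
\qed

\vskip5mm
{\bf Proposition 9.2.} {\sl Let $b \geq 1$, and let $\mu$ have a density $\rho$ on $[0,\infty)$ proportional
to $\exp(-\lfloor x \rfloor^b)$. Then $C_p(\mu) \asymp p^{1/b}$ for $p \geq 2$.
}

\vskip5mm
For comparison, the density proportional to $\exp(-x^b)$ is log-concave and has $C_p(\mu) \asymp p$.

\vskip5mm
{\bf Proof.} The function $v(x) = -\mu([x,\infty))/\rho(x)$ is a flux from $\mu$ to the point mass
$\delta_0$, and $|v| \leq \sum_{j \geq 0} e^{-j} < 2$. On the other hand,
$W_p^p(\mu,\delta_0) \geq \frac{1}{2}\,k^p \exp(-k^b)$ for every positive integer $k$. The choice
$k = \lfloor p^{1/b} \rfloor$ proves the lower bound.

For the upper bound, by Proposition 5.2, it is enough to estimate \eqref{testp}. Fix $x \geq 0$ and $r>0$.
On $(x+r,x+2r)$, let $h$ decrease from 1 to 0 with $|h'| \leq 2/r$. Since $\rho$ is non-increasing, this
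interval has measure at most $\int h\,d\mu$, and it contributes at most 2 to \eqref{testp}. We still have to
define $h$ on $J = (x-2r,x-r)$ and to bound
$$
Q = r\,\Big(\int_J |h'|^q\,d\mu \Big/ \int h\,d\mu\Big)^{1/q}.
$$
If $J$ meets the negative half-axis, let $h$ increase there, so that $Q=0$. Suppose that
$J \subset [0,\infty)$. If $r \leq 8$, then $\rho$ is constant on a subinterval of $J$ of length $r/8$.
Letting $h$ increase from 0 to 1 on its left half, we get $Q \leq 32$.

If $r>8$, let $[k,k+1]$ and $[l,l+1]$ be the first and the last unit intervals with integer endpoints in $J$.
Then $l - k \geq r/2$, so the number $\ep = (\rho(l)/\rho(k))^{1/q}$ is at most $\exp(-(r/2)^b/2)$.
Let $h$ increase from 0 to $\ep$ on $[k,k+\frac{1}{2}]$ and from $\ep$ to 1 on $[l,l+1]$, with slopes at
most $4\ep$ and $4$, respectively. Then $\int_J |h'|^q\,d\mu \leq 2\,(4\ep)^q \rho(k)$ and
$\int h\,d\mu \geq \ep\rho(k)/2$. Hence
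$$
Q \leq 16\,r\,\ep^{1/p} \leq 16\,r \exp\Big(-\frac{(r/2)^b}{2p}\Big) \leq 64\,p^{1/b}.
$$
\qed

\vskip7mm
\section{{\bf Proof of Theorems 1.2--1.4}}

\vskip2mm
{\bf Proof of Theorem 1.2.} Propositions 5.2 and 6.1 give \eqref{main}. Put
$m = \min\{n,\log D_V\}$. By Propositions 5.2 and 7.1,
$$
C_V(\mu) \leq 56\,K_V(\mu) + 16\,m.
$$
Under the assumption on the density, Proposition 8.1 gives $\log 2 \leq m \leq 4\,C_V(\mu)$. In particular,
the additive constant in $K_V(\mu) \leq 4\,C_V(\mu) + 8$ is at most an absolute multiple of $C_V(\mu)$.
This proves \eqref{main2}.
\qed

\vskip5mm
{\bf Proof of Theorem 1.3.} Property $a)$ contains $b)$, and $c)$ implies $a)$ by Corollary 5.3.
Assume $b)$, and let $V(t) = (t-1)_+$. By Proposition 6.1, there is a finite $K > K_V(\mu)$. Here
$V^*(u) = u$ for $0 \leq u \leq 1$, and $V^*(u) = \infty$ for $u>1$. So \eqref{test} with $s=2$ gives
$$
r\,\|\nabla h\|_* \leq 2K \ \ \mu\mbox{-a.e.}, \qquad r\int \|\nabla h\|_*\,d\mu \leq 2K \int h\,d\mu.
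$$
The first inequality extends to $S$ by continuity, and $c)$ follows.

Turning to \eqref{one}, let $V_1,\dots,V_k$ be Young functions for which the numbers
$b_j = \int V_j(C\|v\|)\,d\mu$ are finite. Consider the set
$$
Z = \Big\{z \in \R^k: \ {\rm for \ some} \ \pi \in \Pi(\mu,\nu), \
\int\!\!\!\int V_j(\|x-y\|)\,d\pi \leq z_j \ {\rm for \ all} \ j\Big\}.
$$
It is convex, and $Z + [0,\infty)^k = Z \subset [0,\infty)^k$. It is closed, since $\Pi(\mu,\nu)$ is weakly
compact and the integrals are lower semi-continuous in $\pi$. If $\theta \in \R^k$ has positive coordinates,
then \eqref{bound} and Proposition 2.2, applied to $\sum_j \theta_j V_j$, give
$$
\inf_{z \in Z}\, \langle \theta,z\rangle \leq \langle \theta,b\rangle, \qquad b = (b_1,\dots,b_k).
$$
In particular, $Z$ is not empty. If $b$ were outside $Z$, the opposite strict inequality would hold for some
$\theta$, necessarily with non-negative coordinates. It would persist after a small increase of all
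coordinates of $\theta$, a contradiction. Hence $b \in Z$.

Thus the closed subsets of $\Pi(\mu,\nu)$ defined by \eqref{one}, one for each $V$, have the finite
intersection property. By compactness they have a common point.
\qed

\vskip5mm
{\bf Proof of Theorem 1.4.} Propositions 7.1 and 7.3 give \eqref{doubling}, and with it the upper bound in
\eqref{logconcave}. A log-concave density is continuous and positive in the interior of its support, so
Proposition 8.1 applies. It shows that either $\log D_V \leq 4\,C_V(\mu)$, in which case we are done, or
$1 \leq n \leq 4\,C_V(\mu)$. In the second case, by Propositions 8.2 and 6.1,
$$
\log \min\{D_V,D_\mu\} \leq 160\,C_V(\mu) + 320 + 3n \leq 1452\,C_V(\mu).
$$
\qed

\vskip7mm
\begin{thebibliography}{B-G-L}

\bibitem[B-G-L]{B-G-L}
S. G. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations.
J. Math. Pures Appl. 80 (2001), 669--696.

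\bibitem[B-G]{B-G}
S. G. Bobkov and F. G\"otze. Energy bounds for Kantorovich transport distances with convex cost functions.
Preprint (2025), arXiv:2512.18324.

\bibitem[B-C]{B-C}
B. Borda and J.-C. Cuenin. Smoothing inequalities for transport metrics in compact spaces.
Preprint (2025), arXiv:2510.21380.

\bibitem[F]{F}
K. Fan. Minimax theorems. Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.

\bibitem[G]{G}
C. Graham. Irregularity of distribution in Wasserstein distance.
J. Fourier Anal. Appl. 26 (2020); arXiv:1910.14181.

\bibitem[La]{La}
M. Laczkovich. Uniformly spread discrete sets in $\R^d$. J. London Math. Soc. (2) 46 (1992), 39--57.

\bibitem[L]{L}
M. Ledoux. On optimal matching of Gaussian samples. Zap. Nauchn. Sem. POMI 457 (2017), 226--264.

\bibitem[M]{M}
V. Maz'ya. Sobolev Spaces with Applications to Elliptic Partial Differential Equations.
Second edition. Springer, Heidelberg, 2011.

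\bibitem[P]{P}
R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance.
ESAIM Control Optim. Calc. Var. 24 (2018), 1489--1501.

\bibitem[S-T]{S-T}
M. Sodin and B. Tsirelson. Uniformly spread measures and vector fields.
J. Math. Sci. (N.Y.) 165 (2010), 491--497.

\bibitem[S]{S}
E. M. Stein. Singular Integrals and Differentiability Properties of Functions.
Princeton University Press, Princeton, NJ, 1970.

\bibitem[V]{V}
C. Villani. Topics in Optimal Transportation. Graduate Studies in Mathematics 58.
Amer. Math. Soc., Providence, RI, 2003.

\end{thebibliography}

\end{document}
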